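\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Critical Horizons for Mean-Variance Trading]{Critical Horizons for Mean-Variance Trading in Markets Modelled by L\'evy-Ornstein-Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

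\begin{abstract}
We consider frictionless trading in one asset whose price is an Ornstein-Uhlenbeck process with constant coefficients and reversion speed $\lambda$, driven by an arbitrary non-deterministic square-integrable L\'evy process. We show that no equivalent martingale measure has a square-integrable density once the horizon exceeds a universal multiple of $1/\lambda$. We give a condition on the driver which is necessary and sufficient for such a measure to exist on some positive horizon. The maximal Sharpe ratio is finite on every horizon if and only if the price jumps in both directions. Otherwise, provided the price starts in the interior of its natural range, the ratio explodes at a time not exceeding $\pi/(4\lambda)$, which is positive exactly under the same condition. In particular, it is infinite on every horizon in spike models driven by a subordinator. We compute both critical horizons when the driver has a Brownian component or stable-like small jumps of index greater than one. We conclude with a calibrated model of intraday electricity prices.
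\end{abstract}

\maketitle

\section{Introduction}

Electricity prices revert to a mean level and exhibit spikes. A standard description of both features is the L\'evy-Ornstein-Uhlenbeck (OU) equation $dS=-\lambda S\,dt+dL$, see \cite{BKM,BKN}. Piccirilli and Vargiolu \cite{PV} use it for the continuously traded intraday price and solve the portfolio problem for a logarithmic utility. They find numerically that the Merton ratio, that is drift over local variance, is a poor guide to optimal trading. Since wealth must stay positive, their investor cannot trade at all if jumps are unbounded in both directions. The mean-variance criterion has no such limitation. It needs only the second moment assumed in \cite{PV}, and the Merton ratio is its myopic solution. It is then natural to ask how large a Sharpe ratio can be reached by dynamic trading in this market, and first of all whether it is finite.

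A second question comes with the first. The general theory of quadratic hedging starts from an equivalent martingale measure with square-integrable density \cite[Assumption 2.1]{CK}, whose existence amounts to the absence of free lunches in $L^2$ \cite{Stricker}. Measure changes that slow down or remove the mean reversion of L\'evy-driven prices are constructed in \cite{BNP,BO,BPV}, where the issue is the martingale property of the density. For prices with independent returns, \v{C}ern\'y, Ruf and Schweizer \cite{CRS} prove that the mean-variance value and its monotone version are finite exactly when the corresponding local values are integrable in time. Under mean reversion no such local test is available. Kim and Omberg \cite{KO} observed that, with a Gaussian mean-reverting risk premium, the value of a portfolio problem can explode in finite time. For a Gaussian OU price the market is complete, and a classical Riccati computation shows that the density leaves $L^2$ at time $\pi/(4\lambda)$. We claim no novelty for this case. Long-horizon utility for mean-reverting diffusions is studied in \cite{FS,GNR,HR}. With jumps the market is in general incomplete, and all martingale measures must be considered at once. We are not aware of earlier answers to the two questions in this setting.

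We answer both for constant coefficients and every non-deterministic square-integrable driver $L$. Let $T^*$ be the horizon at which the maximal Sharpe ratio becomes infinite. Let $T^\circ\le T^*$ be the horizon at which square-integrable equivalent martingale measures cease to exist. Theorem \ref{main} states the following.
\begin{enumerate}
\item We always have $T^\circ\le C_*/\lambda$, with an absolute constant $C_*$. Moreover, $T^\circ>0$ if and only if $L$ satisfies the explicit condition \eqref{C}. This condition holds if $L$ has a Brownian component. It fails for all drivers of finite variation and for the normal inverse Gaussian process.
\item If $L$ has jumps of both signs, however small or rare, then $T^*=\infty$.
\item If $L$ has no downward jumps, and the price starts above its floor when there is one, then $T^*\le\pi/(4\lambda)$. Moreover, $T^*>0$ if and only if \eqref{C} holds.
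\end{enumerate}
Theorem \ref{exact} gives the exact horizons under a regular variation assumption of index $\alpha\in(1,2]$ on the small fluctuations of $L$. With a Brownian component, $T^\circ=\pi/(4\lambda)$ whatever the jumps. Without downward jumps,
\begin{equation}\label{closed}
\lambda T^*=\frac{3\omega-\pi}{2\sin\omega},\qquad \omega=\arccos\Bigl(1-\frac\alpha2\Bigr).
\end{equation}
We do not decide what happens exactly at the critical horizons.

One consequence is that the Markowitz problem is ill-posed on every trading window when the driver is a subordinator. This includes the calibrated model of \cite{PV}, although that model is free of arbitrage. There, an explicit strategy has a Sharpe ratio above $100$ over one day, while the local Sharpe ratios suggest about $0.4$.

The proofs have a primal and a dual part. On the primal side we invest a deterministic multiple of the distance to a target, as is done for independent returns in \cite{CRS}. The affine structure of the price (cf.\ \cite{DFS}) reduces the second moment of this distance to a deterministic variational problem. To obtain the necessity of \eqref{C} we add a single stopping decision. On the dual side we build martingale densities, signed ones in the sense of \cite{Schweizer} as well as positive ones, and control them by Lyapunov functions. This uses a compactness argument for rescaled L\'evy measures, in the spirit of the small-time theory in \cite{MM}. Under regular variation the two sides lead to the same ordinary differential equation.

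Section 2 sets up the problem and contains a verification theorem. In Section 3 we classify all drivers, and in Section 4 we compute the critical horizons. Section 5 treats the electricity model. Auxiliary lemmas are in Appendix A and the longer proofs in Appendix B.

\section{The Mean-Variance Portfolio Problem}

Let $W$ be a Brownian motion and $\overline N$ an independent compensated Poisson random measure with L\'evy measure $\nu$. The price solves
\begin{equation}\label{S}
dS_t=-\lambda S_t\,dt+dL_t,\qquad S_0=s,\qquad dL_t=\sigma\,dW_t+\int_\bR y\,\overline N(dy,dt),
\end{equation}
where $\lambda>0$ and $\sigma\geq0$. The filtration is the augmented one of $L$. A constant drift in $L$ would only translate $S$, so prices are measured from their long-run mean. Our standing assumption is that
$$
\mu(dy):=\sigma^2\delta_0(dy)+y^2\nu(dy)
$$
is a finite, non-zero measure. When a quotient by $y$ or $y^2$ is integrated against such a measure, its value at $0$ is its limit, unless we say otherwise. In particular $\int|y|^{-1}\mu(dy)<\infty$ if and only if $L$ has finite variation. The letters $c,C$ denote positive constants which may change from line to line.

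\begin{remark}[Direction of the jumps]\label{cases}
Up to the reflection $S\mapsto-S$, there are two cases:
\begin{description}
\item[case A] $\nu$ charges both half-lines;
\item[case B] $\nu((-\infty,0))=0$, which includes $\nu=0$.
\end{description}
In {\bf case B} we put $\bar m=\int|y|^{-1}\mu(dy)\in(0,\infty]$. If $\bar m<\infty$, then $L$ is a compensated subordinator and $-\bar m/\lambda$ is a floor: a price that starts above it stays above it. Buying at or below the floor is an arbitrage.
\end{remark}

\begin{definition}[Gains and Sharpe ratio]
We denote by $\cG_T\subset L^2$ the space of gains $G=\int_0^Th_t\,dS_t$, with $h$ bounded and predictable. The maximal Sharpe ratio is
$$
\SR(T)=\sup\{\bE[G]:G\in\cG_T,\ \mathrm{Var}(G)\le1\}.
$$
We denote by $\cM_T$ the set of $Z\in L^2(\mathcal F_T)$ with $Z>0$, $\bE[Z]=1$ and $\bE[ZG]=0$ for all $G\in\cG_T$.
\end{definition}

The running supremum of $|\int h\,dS|$ is in $L^2$. Hence $\cM_T$ consists of the square-integrable densities of equivalent martingale measures for $S$.

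\begin{definition}[Critical horizons]
We set
$$
T^*=\sup\{T\ge0:\SR(T)<\infty\},\qquad T^\circ=\sup\{T\ge0:\cM_T\ne\emptyset\}.
$$
\end{definition}

Both defining properties are inherited by shorter horizons. Optimizing over the multiples of each gain gives
\begin{equation}\label{SRv}
\frac1{1+\SR(T)^2}=\inf_{G\in\cG_T}\bE[(1+G)^2].
\end{equation}
If $Z\in L^2$, of any sign, has mean one and is orthogonal to $\cG_T$, the Cauchy-Schwarz inequality yields the Hansen-Jagannathan bound \cite{HJ}
\begin{equation}\label{HJ}
1+\SR(T)^2\le\bE[Z^2].
\end{equation}
In particular $T^\circ\le T^*$.

The time change $t\mapsto\lambda t$ replaces $(\lambda,\mu)$ by $(1,\mu/\lambda)$. \emph{From now on $\lambda=1$, except in the statements of Theorems \ref{main} and \ref{exact} and in Section 5.} The variable $\tau=T-t$ is the time to maturity.

Let $w\in C^{1,2}([0,T]\times\bR)$. At a point $(\tau,s)$ we write $\xi=w_s(\tau,s)$ and $D(y)=w(\tau,s+y)-w(\tau,s)$. For a Borel function $\gamma(\tau,s,y)$ we put $\rho=1+y\gamma$ and
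\begin{equation}\label{A}
A^\gamma w(\tau,s)=-s\xi+\int_\bR\frac{\rho^2e^{D}-2\rho+1-\xi y}{y^2}\,\mu(dy).
\end{equation}
Here the integrand at $y=0$ is defined as $\gamma^2+2\gamma\xi+\frac12(\xi^2+w_{ss})$. This is its limit when $\gamma$ is continuous at $y=0$.

\begin{definition}[Admissible kernels]
We call $\gamma$ an admissible kernel for $w$ if both $\gamma$ and the integrand in \eqref{A} are bounded on $[0,T]\times[-n,n]\times\bR$ for every $n$, and
\begin{equation}\label{drift}
\int_\bR\gamma(\tau,s,y)\,\mu(dy)=s\qquad\text{for all }(\tau,s).
\end{equation}
We call it positive if $\rho>0$ everywhere.
\end{definition}

The solution of \eqref{drift} that is constant in $y$ is $s/\mu(\bR)$, which is the Merton ratio of \cite{PV} with its sign changed. We shall need other solutions.

\begin{theorem}[Verification Theorem]\label{ver}
Let $w\ge0$ and let $\gamma$ be an admissible kernel for $w$. Suppose that $A^\gamma w\le w_\tau$ outside a compact subset of $[0,T]\times\bR$. Then $C_w:=\sup(A^\gamma w-w_\tau)^+$ is finite and
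$$
1+\SR(T)^2\le\exp\bigl(w(T,s)+C_wT\bigr).
$$
If $\gamma$ is positive, then also $\cM_T\neq\emptyset$.
\end{theorem}
\begin{proof}
Admissibility makes $A^\gamma w$ locally bounded, so $C_w<\infty$. Write $\gamma_t(y)=\gamma(T-t,S_{t-},y)$ and define a local martingale by
$$
dZ_t=Z_{t-}\Bigl(\sigma\gamma_t(0)\,dW_t+\int_\bR y\gamma_t(y)\,\overline N(dy,dt)\Bigr),\qquad Z_0=1.
$$
By It\^o's formula, $Y_t=Z_t^2\exp(w(T-t,S_t)+C_w(T-t))$ has drift $Y_{t-}(A^\gamma w-w_\tau-C_w)\le0$. Thus $Y$ is a nonnegative supermartingale. Since $Z^2\le Y$, the process $Z$ is a square-integrable martingale with $\bE[Z_T^2]\le Y_0$.

By \eqref{drift} we have $d\langle Z,L\rangle_t=Z_{t-}S_{t-}\,dt$. Therefore $Z\int h\,dS$ is a local martingale for each bounded predictable $h$. Its supremum is integrable, so $Z_T$ is orthogonal to $\cG_T$ and \eqref{HJ} applies. If $\rho>0$, then $Z_T>0$.
\end{proof}

\section{Sharpe Ratio and Martingale Measures for a General Driver}

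Let $\chi(z)=\max\{-1,\min\{z,1\}\}$ and $U(r)=\mu([-r,r])$. For $R>0$ define
\begin{align*}
\Phi(R)&=\sigma^2R^2+\int_\bR\chi(Ry)^2\,\nu(dy)=2\int_0^R\xi\,U(1/\xi)\,d\xi, & g(R)&=\Phi(R)/R,\\
I(R)&=\int_\bR\bigl(Ry-\chi(Ry)\bigr)\,\nu(dy), & M(R)&=\max_{0<\xi\le R}g(\xi).
\end{align*}
Thus $\Phi(R)$ measures the activity of $L$ at the scale $1/R$, and $I(R)$ its asymmetry at that scale. The function $\Phi$ is nondecreasing, $\Phi(R)/R^2$ is nonincreasing, and $g$ is continuous with $g(0+)=0$. The reflection $S\mapsto-S$ preserves $\Phi$ and changes the sign of $I$. Our condition is
\begin{equation}\label{C}\tag{C}
\lim_{R\to\infty}g(R)=\infty\qquad\text{and}\qquad\limsup_{R\to\infty}\frac{RM(R)+|I(R)|}{\Phi(R)}<\infty.
\end{equation}

\begin{remark}\label{examples}
If $\sigma>0$, then $\Phi(R)\sim\sigma^2R^2$ and $|I(R)|\le R^2\mu(\bR)$, so \eqref{C} holds. If $\sigma=0$ and $\nu(|y|>r)=O(1/r)$ as $r\to0$, then $g$ is bounded and \eqref{C} fails. This covers all drivers of finite variation, the normal inverse Gaussian process, and tempered stable processes of index at most one. At index one the asymmetry can decide. For $\nu(dy)=y^{-2}\log(1/|y|)\,dy$ on $(-1,1)$, the function $g$ is of order $\log R$ and $I=0$, so \eqref{C} holds. If the negative jumps are removed, $I$ is of order $R\log^2R$ and \eqref{C} fails.
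\end{remark}

\subsection{Strategies with a large Sharpe ratio}

In view of \eqref{SRv}, we try to steer $X=1+\int h\,dS$ to zero. We hold $p(T-t)X_{t-}^+$ units of the asset, with $p$ deterministic. The relevant function is
\begin{equation}\label{K}
K(p,\xi)=\int_\bR\frac{((1+py)^+)^2e^{-\xi y}-1-(2p-\xi)y}{y^2}\,\mu(dy).
\end{equation}
Its integrand is bounded for $p>0$ and $\xi\ge0$, and in {\bf case B} also for $p=0$.

\begin{definition}[Profiles]
A profile on $[0,T]$ is a piecewise $C^1$ function $\xi\ge0$ with $\xi(0)=0$ such that:
\begin{enumerate}
\item $p:=(\xi+\dot\xi)/2$ is nonnegative, and $\inf p>0$ if $L$ has downward jumps;
\item $\xi$ is continuous, except possibly at one point $\tau_1\in(0,T)$, where it is multiplied by a factor $\theta\in(0,1]$.
\end{enumerate}
Its cost $k$ solves $\dot k=K(p,\xi)$ with $k(0)=0$, and is multiplied by the same factor $\theta$ at $\tau_1$. We put $J(\xi;s)=k(T)-s\,\xi(T)$.
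\end{definition}

\begin{prop}\label{affine}
Let $\xi$ be a profile on $[0,T]$.
\begin{enumerate}
\item We have $\inf_{G\in\cG_T}\bE[((1+G)^+)^2]\le e^{J(\xi;s)}$. In {\bf case B}, $1+\SR(T)^2\ge e^{-J(\xi;s)}$.
\item If $t\ge0$, $Z\in\cM_{t+T}$ and $B$ is a bounded interval, then
$$
\bE[Z\mathbf 1_{\{S_t\in B\}}]^2\le\bE[Z^2]\,\sup_{s'\in B}e^{J(\xi;s')}.
$$
\end{enumerate}
In particular, if $\inf_\xi J(\xi;s)=-\infty$, then $\cM_T=\emptyset$, and in {\bf case B} also $\SR(T)=\infty$.
\end{prop}
\begin{proof}
Let $dX_t=p(T-t)X_{t-}^+\,dS_t$ and $X_0=1$. This is a stochastic exponential, stopped when it jumps to a nonpositive value. In {\bf case B} it stays positive. On each interval of continuity of the profile, It\^o's formula shows that
$$
Y_t=(X_t^+)^2\exp\bigl(k(T-t)-\xi(T-t)S_t\bigr)
$$
has drift $Y_{t-}[(\dot\xi-2p+\xi)S_{t-}+K(p,\xi)-\dot k]=0$. So $Y$ is a supermartingale there. If the profile is continuous, we obtain
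\begin{equation}\label{stopped}
\bE[(X_\varsigma^+)^2]\le e^{J(\xi;s)}
\end{equation}
with $\varsigma=T$. Otherwise, let $t_1=T-\tau_1$ and $\ell=k(\tau_1-)-\xi(\tau_1-)S_{t_1}$. Put $\varsigma=t_1$ if $\ell>0$, and $\varsigma=T$ if $\ell\le0$. Then
$$
\bE[(X_\varsigma^+)^2\mid\mathcal F_{t_1}]\le(X_{t_1}^+)^2\min\{1,e^\ell\}\le(X_{t_1}^+)^2e^{\theta\ell}.
$$
The right-hand side is the terminal value of $Y$ on $[0,t_1]$, so \eqref{stopped} holds again.

Next we show that $\sup_tX_t^+\in L^2$. Let $y_0=1/\inf p$ if there are downward jumps, and $y_0=1$ otherwise. Write $L=L'+L''$, where $L''$ is the sum of the jumps of modulus at least $y_0$, and let $S'$ solve \eqref{S} with driver $L'$. The first negative jump of $L''$ sends $X^+$ to zero, and before it $S\ge S'$. Hence
$$
X_t^+\le\Bigl|\mathcal E\Bigl(\int p(T-u)\,dL'_u\Bigr)_t\Bigr|\exp\Bigl(-\int_0^tp(T-u)S'_u\,du\Bigr)\prod_{u\le T}\bigl(1+\|p\|_\infty|\Delta L''_u|\bigr).
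$$
The suprema of the first two factors have all moments, because $L'$ has bounded jumps. The product is independent of them and is square-integrable, because $\mu$ is finite.

Stopping at $\varsigma_n=\varsigma\wedge\inf\{t:X_t>n\}$ makes the position bounded, so $X_{\varsigma_n}-1\in\cG_T$. By dominated convergence $X^+_{\varsigma_n}\to X^+_\varsigma$ in $L^2$. Together with \eqref{SRv} this proves (1). For (2), start the same strategy at time $t$ on the event $F=\{S_t\in B\}$, and use
$\bE[Z\mathbf 1_F]=\bE[Z\mathbf 1_FX_{\varsigma_n}]\le\|Z\|_2\|\mathbf 1_FX^+_{\varsigma_n}\|_2$.
\end{proof}

A profile that stays at a high level $R$ has a negative cost, of order $\Phi(R)$ per unit of time (Lemma \ref{Kb}). Explosion occurs when this gain outweighs the cost of climbing to $R$ (Lemma \ref{ramp}).

\begin{prop}[Upper bounds]\label{upper}
\begin{enumerate}
\item If \eqref{C} fails, then $T^\circ=0$. If moreover we are in {\bf case B} and $s>-\bar m$, then $T^*=0$.
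\item If \eqref{C} holds, then $T^\circ\le C_*$ for an absolute constant $C_*$.
\item If \eqref{C} holds and we are in {\bf case B}, then $T^*\le\pi/4$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Existence of square-integrable densities}

At a high price, a martingale density has to create a large upward drift. A signed density can do so by giving negative weight to downward jumps. This is cheap, since those jumps bring the price back towards its mean. A positive density has to rely on the small fluctuations of $L$, and \eqref{C} says that there are enough of them.

\begin{prop}[Jumps of both signs]\label{two}
In {\bf case A} there is a constant $C$, depending only on $\mu$, such that $1+\SR(T)^2\le\exp\bigl(s^2/(2\mu(\bR))+CT\bigr)$ for all $T$ and $s$.
\end{prop}
\begin{proof}
Take $w=s^2/(2\mu(\bR))$. Use the kernel of Lemma \ref{signed} for $s\ge0$, and its reflected version for $s<0$. Neither depends on $\tau$, and $A^\gamma w\to-\infty$ as $|s|\to\infty$. Theorem \ref{ver} applies.
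\end{proof}

\begin{prop}[Short horizons]\label{short}
If \eqref{C} holds, then $T^\circ>0$.
\end{prop}
\begin{proof}
Let $V$ be the function of Lemma \ref{V} and let $\bar b=\limsup_{R\to\infty}|I(R)|/\Phi(R)$. Choose $a_0\in(0,1/2]$ with $1/(4a_0)>\bar b$. For $\tau\in[0,1]$ put
$$
a=a_02^\tau,\qquad w(\tau,s)=V(as)+V(-as).
$$
For large $s$, the slope $\xi=aV'(as)$ satisfies
$$
g(\xi)\le M(V'(as))\le4a_0s,\qquad g(\xi)\ge a\,g(V'(as))\ge c\,M(V'(as))\ge ca_0s,
$$
where the second chain uses \eqref{C}. So $s/g(\xi)$ stays in a compact subset of $(\bar b,\infty)$. By Lemma \ref{positive}(1), applied along subsequences, there is a positive kernel with
$$
A^\gamma w\le C\Phi(\xi)\le C'(\log2)\,s\xi=C'w_\tau
$$
for all large $s$, uniformly in $\tau$. The half-line $s<0$ is treated by reflection. Theorem \ref{ver} now applies to $w(\tau/T,s)$ with $T=1/C'$.
\end{proof}

Propositions \ref{upper}, \ref{two} and \ref{short}, together with $T^\circ\le T^*$, give the classification.

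\begin{theorem}\label{main}
Let $S$ be given by \eqref{S}, with $\mu$ finite and non-zero.
\begin{enumerate}
\item For every $s\in\bR$ we have $T^\circ\le C_*/\lambda$, where $C_*$ is an absolute constant. Moreover, $T^\circ>0$ if and only if \eqref{C} holds.
\item In {\bf case A}, $T^*=\infty$ for every $s\in\bR$, and $\SR(T)$ grows at most exponentially in $T$.
\item In {\bf case B} with $s>-\bar m/\lambda$, we have $T^*\le\pi/(4\lambda)$. Moreover, $T^*>0$ if and only if \eqref{C} holds.
\end{enumerate}
\end{theorem}

\section{Computing the Critical Horizons: Stable-Like Small Jumps}

\subsection{Definition and intuition}

\begin{assumption}\label{RV}
The function $U$ is regularly varying at $0$ with index $2-\alpha$, where $\alpha\in(1,2]$. If $\alpha<2$, then $\mu((0,r])/U(r)\to\beta\in[0,1]$ as $r\to0$.
\end{assumption}

This holds with $\alpha=2$ whenever $\sigma>0$. It also holds for tempered stable drivers of index $\alpha\in(1,2)$. If $\alpha=2$, the parameter $\beta$ plays no role and we put $\mu_*=\delta_0$. Otherwise we put
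$$
\mu_*(dz)=\tfrac12\alpha(2-\alpha)\bigl(\beta\mathbf 1_{\{z>0\}}+(1-\beta)\mathbf 1_{\{z<0\}}\bigr)|z|^{1-\alpha}\,dz.
$$
Let $K_*$ be given by \eqref{K} with $\mu_*$ in place of $\mu$. It is finite on $(0,\infty)^2$ and homogeneous of degree $\alpha$. Define
\begin{equation}\label{H}
H(x)=\sup_{u>0}\bigl\{(2u-1)x-K_*(u,1)\bigr\},\qquad t(\alpha,\beta)=\frac1\alpha\int_0^\infty\frac{dx}{H(x)}.
\end{equation}
The first order condition for the supremum is
\begin{equation}\label{foc}
d(u):=\int_\bR\frac{(1+uz)^+e^{-z}-1}{z}\,\mu_*(dz)=x.
\end{equation}
The function $d$ is continuous and strictly increasing. By monotone convergence, $d(0+)\in[-\infty,0)$ and $d(\infty)=\infty$. Hence $H$ is $C^1$ on $(d(0+),\infty)$, with $H'=2d^{-1}-1$. Moreover $H\ge-K_*(1/2,1)>0$. Since $K_*(u,1)\le Cu^2$ for $u\ge1$, we have $H(x)\ge cx^2$ for large $x$. Therefore $0<t(\alpha,\beta)<\infty$.

The variable $x$ stands for $s/g(\xi)$, which compares the mean-reverting drift with the noise at the scale $1/\xi$. Both for the strategies and for the densities it will follow, up to an arbitrarily small error, the equation $\dot x=-\alpha H(x)$. The number $t(\alpha,\beta)$ is the time this flow takes to travel from $+\infty$ to $0$.

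\subsection{Exact values}

\begin{theorem}\label{exact}
Under Assumption \ref{RV}, the following holds for every $s\in\bR$.
\begin{enumerate}
\item We have $\lambda T^\circ=\min\{t(\alpha,\beta),t(\alpha,1-\beta)\}$. In particular $T^\circ=\pi/(4\lambda)$ if $\sigma>0$.
\item In {\bf case B} we have $\lambda T^*=t(\alpha,1)$, which is given by \eqref{closed}.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
For $T<T^\circ$ the standing assumptions of \cite{CK} hold, so every square-integrable claim has an optimal quadratic hedge in the sense of that paper. For $T>T^\circ$, under Assumption \ref{RV}, the proof and Proposition \ref{affine}(1) give gains $G_n$ with $\min\{G_n,1\}\to1$ in $L^2$. In {\bf case A} the Sharpe ratio is then finite only because the variance also penalizes large profits. An investor who may discard money, as in the monotone criterion of \cite{CRS}, reaches arbitrarily large Sharpe ratios.
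\end{remark}

\section{Numerical Example}

We take the model of \cite[Section 5]{PV}, adapted there from \cite{BKN}, with a constant drift. Time is in hours and $\lambda=0.0139$. There is no Brownian component. Jumps arrive at rate $\eta=0.1552$, and their size $Y$ is Pareto with exponent $2.5406$ and minimum $0.3648$. Thus $\bE[Y]\approx0.6016$ and $\bE[\sqrt Y]\approx0.7520$. We start at the long-run mean $s=0$.

This market is free of arbitrage. Indeed, let $\tilde S=S+\eta\bE[Y]/\lambda>0$ be the distance to the floor. Replace the jump rate by $\lambda\tilde S_{t-}/\bE[Y]$, which is a change of the type used in \cite{BO}. Then $\tilde S$ becomes a nonnegative local martingale, so the expected number of jumps up to $T$ is at most $\lambda T\tilde S_0/\bE[Y]$. The new rate is positive and does not cause explosion, so the new law is equivalent to $\bP$ on $\mathcal F_T$.

Nevertheless, Theorem \ref{main} gives $\SR(T)=\infty$ for every $T>0$. To see the size of the effect, pass to the time scale with unit reversion speed and take $\xi(\tau)=R\,(\tau/(\lambda T))^2$ on $[0,\lambda T]$. Since $(1+pY)e^{-\xi Y/2}\le1+\frac12\dot\xi Ye^{-\xi Y/2}$, we have
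$$
K(p,\xi)\le\frac\eta\lambda\,\bE\Bigl[\dot\xi Ye^{-\xi Y/2}+\tfrac14\dot\xi^2Y^2e^{-\xi Y}-\dot\xi Y\Bigr].
$$
Integrating with $\dot\xi=2\sqrt{R\xi}/(\lambda T)$ gives
$$
J(\xi;0)\le\frac\eta\lambda\Bigl(2+\frac{\sqrt{\pi R}\;\bE[\sqrt Y]}{4\lambda T}-R\,\bE[Y]\Bigr).
$$
We draw three conclusions.
\begin{enumerate}
\item For $T=24$ and $R=10$ the bound is below $-9.5$. The gain $1-X_T$ then has a Sharpe ratio above $100$. It comes from a short position which shrinks as the target is approached and is enlarged after each spike.
\item The squared local Sharpe ratio $\lambda^2S_t^2/\mu(\bR)$, which the Merton ratio attains, has mean at most $\lambda/2$. Accumulated over the same day, it suggests a Sharpe ratio of about $\sqrt{12\lambda}\approx0.41$ at most.
\item The critical horizon is very sensitive to the small jumps. Add to the driver an independent square-integrable component with upward jumps, whose L\'evy density is asymptotic to $cy^{-1-\alpha}$ at zero, or a Brownian motion for $\alpha=2$. However small this component is, we obtain the following values.
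\end{enumerate}
\begin{center}
\begin{tabular}{c|cccccc}
$\alpha$ & $\le1$ & $1.1$ & $1.25$ & $1.5$ & $1.75$ & $2$\\ \hline
$T^*$ (hours) & $0$ & $6.9$ & $16.2$ & $30.2$ & $43.3$ & $56.5$
\end{tabular}
\end{center}

\appendix

\section{}

The first two lemmas concern strategies. The others concern rescaling and the construction of kernels.

\begin{lemma}\label{Kb}
Let $m(\xi)=\int_{|y|>1/\xi}y\,\nu(dy)$, so that $I(R)=\int_0^Rm(\xi)\,d\xi$. There are absolute constants $c_0,C_0>0$ such that $K(R/2,R)\le-c_0\Phi(R)$ for $R>0$, and
$$
K(p,\xi)\le C_0(p/\xi)^2\Phi(\xi)-(2p-\xi)\,m(\xi)\qquad\text{for }0<\xi\le2p.
$$
\end{lemma}
\begin{proof}
The function $1-((1+z/2)^+)^2e^{-z}$ is positive for $z\neq0$, is asymptotic to $z^2/4$ at zero, and tends to $1$ at $\pm\infty$. So it is at least $c_0\chi(z)^2$, which gives the first bound.

Let $f(y)$ be the numerator in \eqref{K}. It is $C^1$, with $f(0)=f'(0)=0$. We have $f''=0$ for $y<-1/p$, and
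$$
f''(y)=e^{-\xi y}\bigl(2p^2-4p\xi(1+py)+\xi^2(1+py)^2\bigr)\qquad\text{for }y>-1/p.
$$
If $|y|\le1/\xi$, then $\xi|1+py|\le3p$, and so $f(y)\le Cp^2y^2$. If $|y|>1/\xi$, we use $(1+py)^+\le(2p/\xi)e^{\xi y/2}$, which holds for all $y$. It gives $f(y)\le4(p/\xi)^2-(2p-\xi)y$. Integration concludes the proof.
\end{proof}

\begin{lemma}\label{ramp}
Let $\vartheta(\eps)=\eps(2-\log\eps)^2$, so that $\vartheta\le4$ on $(0,1]$ and $\vartheta(0+)=0$. For all $R,\tau>0$ there is a continuous profile on $[0,\tau]$, called the ramp to $R$, with $\xi(\tau)=R$ and
$$
k(\tau)\le C_0\Bigl(\tau+\frac1\tau\Bigr)\,\vartheta\Bigl(\frac{g(R)}{M(R)}\Bigr)RM(R)-I(R).
$$
\end{lemma}
\begin{proof}
Let $\Lambda(\xi)=\int_0^\xi\sqrt{\Phi(u)}\,du/u$. The integrand is positive, continuous, bounded and nonincreasing. In particular $\Phi(R)\le\Lambda(R)^2$. Choose the profile along which $\Lambda(\xi)$ grows linearly from $0$ to $\Lambda(R)$. It is $C^1$ with $\inf\dot\xi>0$. Since
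$$
(p/\xi)^2\Phi(\xi)\le\Phi(\xi)+\dot\xi^2\Phi(\xi)/\xi^2\le\Lambda(R)^2(1+\tau^{-2}),
$$
Lemma \ref{Kb} gives $k(\tau)\le C_0(\tau+1/\tau)\Lambda(R)^2-I(R)$. Now put $\eps=g(R)/M(R)$. We have $\Phi(u)\le uM(R)$ on $[0,\eps R]$, and $\Phi(u)\le\Phi(R)=\eps RM(R)$ on $[\eps R,R]$. Hence $\Lambda(R)\le\sqrt{\eps RM(R)}\,(2-\log\eps)$.
\end{proof}

\begin{lemma}\label{signed}
Assume $\nu((-\infty,0))>0$ and put $\delta=1/\mu(\bR)$. Let $w\in C^{1,2}$ be equal to $\delta s^2/2$ plus a constant for $s\ge1$. Then $w$ has an admissible kernel, independent of $\tau$ if $w$ is, such that $A^\gamma w\le-\delta s^2/2+O(s)$ as $s\to+\infty$, uniformly in $\tau$.
\end{lemma}
\begin{proof}
Fix a compact interval $B\subset(-\infty,0)$ with $\mu(B)>0$. Let $\gamma_0=(\min\{1,e^{-D}\}-1)/y$ for $y\ne0$, and $\gamma_0=0$ at $y=0$. Put
$$
\gamma=\gamma_0+\frac{s-\int\gamma_0\,d\mu}{\mu(B)}\,\mathbf 1_B .
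$$
Then \eqref{drift} holds. Outside $B$, the numerator in \eqref{A} equals $1-e^{-D}-\xi y$ if $D>0$, and $e^D-1-\xi y$ if $D\le0$. Its modulus is at most $1+|\xi y|$, and it is $O(y^2)$ near zero, locally uniformly in $(\tau,s)$. Admissibility follows.

Let $s$ be large. Then $\xi=\delta s$, and $D=\xi y+\delta y^2/2$ on $[-1,1]\cup B$. We have $|\gamma_0|\le\min\{1,|D|\}/|y|$, so $\gamma=O(s)$ uniformly in $y$. On $B$ the factor $e^D$ is exponentially small in $s$, so the integrand in \eqref{A} is $O(s)$ there. It is also $O(s)$ on $\{|y|>1\}\setminus B$.

Consider finally $[-1,1]\setminus B$. If $D>0$, the numerator is at most $D-\xi y$. If $D\le0$, it is at most $D-\xi y+D^2/2$, and $|D|\le|\xi y|$. So the integrand is at most $(\delta+\xi^2)/2$, which is also its value at $y=0$. Altogether $A^\gamma w\le-\delta s^2+\frac12\delta^2s^2\mu(\bR)+O(s)$.
\end{proof}

Let $\mu_R$ be the image of $\mu$ under $y\mapsto Ry$, multiplied by $R^2/\Phi(R)$, and let $b_R=I(R)/\Phi(R)$. For $t>0$ we have
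\begin{equation}\label{scale}
\int\min\{t^2,z^{-2}\}\,\mu_R(dz)=\frac{\Phi(tR)}{\Phi(R)},\qquad\int\frac{z-\chi(z)}{z^2}\,\mu_R(dz)=b_R.
\end{equation}

\begin{lemma}\label{rv}
Under Assumption \ref{RV}, $\Phi$ is regularly varying at infinity with index $\alpha$, and \eqref{C} holds. As $R\to\infty$, the measures $(1+|z|)^{-1}\mu_R$ converge weakly to $(1+|z|)^{-1}\mu_*$. Moreover $K(Rp,R\xi)/\Phi(R)\to K_*(p,\xi)$ uniformly on compact subsets of $(0,\infty)^2$.
\end{lemma}
\begin{proof}
We use Karamata's theorem and Potter's bounds \cite[Section 1.5]{BGT}. The former gives $\Phi(R)\sim\frac2\alpha R^2U(1/R)$. Hence $M\sim g\to\infty$, and $\mu_R([-z,z])\to\frac\alpha2z^{2-\alpha}$ for $z>0$. With the balance condition, this gives $\mu_R\to\mu_*$ vaguely. Fix $\theta\in(2-\alpha,1)$. Potter's bounds and the boundedness of $U$ give $\mu_R([-z,z])\le Cz^\theta$ for all $z\ge1$ and all large $R$. So the weighted measures are tight and converge weakly. In particular $b_R$ converges, which completes \eqref{C}.

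Finally, $K(Rp,R\xi)/\Phi(R)$ is the integral \eqref{K} taken against $\mu_R$. Its integrand is jointly continuous, and is at most $C/(1+|z|)$ in modulus for $(p,\xi)$ in a compact subset of $(0,\infty)^2$.
\end{proof}

\begin{lemma}\label{V}
Assume \eqref{C}. There is a convex function $V\in C^2(\bR)$, vanishing on $(-\infty,0]$, such that $s\le M(V'(s))\le2s$ for $s\ge1$, and
\begin{equation}\label{flat}
\frac{V''\bigl(s+z/V'(s)\bigr)}{V'(s)^2}\to0\quad\text{as }s\to\infty,\text{ locally uniformly in }z.
\end{equation}
Under Assumption \ref{RV}, $g(V'(s))/s$ also converges to some $c_V\in(0,\infty)$.
\end{lemma}
\begin{proof}
The function $R_0(s)=\min\{R:g(R)=s\}$ increases to infinity, and $M(R_0(s))=s$. Take a smooth probability density $\phi$ supported in $[1,2]$, and put $r(s)=\int\phi(t)R_0(st)^{-1}dt$. Then $r$ is smooth and nonincreasing, and $R_0(s)\le1/r(s)\le R_0(2s)$. Substituting $u=st$ and differentiating gives $|r'(s)|\le C/(sR_0(s))\to0$.

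Let $\iota$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define $V(s)=\int_0^{s^+}\iota(u)/r(u)\,du$. For $s\geq1$ we have $V''=-r'/r^2$. Since $r'\to0$, also $r(s+zr(s))/r(s)\to1$ locally uniformly in $z$. This proves \eqref{flat}. Under Assumption \ref{RV}, $R_0$ is regularly varying, so $r(s)R_0(s)$ has a positive finite limit. The last claim follows from $g(R_0(s))=s$ and the regular variation of $g$.
\end{proof}

\begin{lemma}\label{positive}
Assume \eqref{C} and let $\bar b=\limsup_{R\to\infty}|b_R|$. Let $w\in C^{1,2}$ be nonnegative, convex in $s$, and equal to $V(a(\tau)s)$ for $s\ge0$, with $a$ positive and continuous on $[0,T]$. Then $w$ has a positive admissible kernel with the following properties. Let $s_n\to\infty$, $\tau_n\in[0,T]$ and $\xi_n=w_s(\tau_n,s_n)$, and suppose that $x_n:=s_n/g(\xi_n)\to x\in(0,\infty)$.
\begin{enumerate}
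\item If $x>\bar b$, the sequence $A^\gamma w(\tau_n,s_n)/\Phi(\xi_n)$ is bounded.
\item Under Assumption \ref{RV}, this sequence converges to $H(x)$, whether or not $x>\bar b$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the kernel.} For $p\in\bR$ put
$$
\rho_p(y)=\max\Bigl\{(1+py)e^{-D(y)},\ \frac{e^{-|D(y)|-|\xi y|}}{2+s^2}\Bigr\},\qquad\gamma_p(y)=\frac{\rho_p(y)-1}{y}.
$$
Near $y=0$ the first entry is the larger one, and $\gamma_p(0)=p-\xi$. Since $w\ge0$, we have $e^{-D}\le e^{w(\tau,s)}$. Hence $\gamma_p$ and the integrand in \eqref{A} are bounded in $y$, locally uniformly in $(p,\tau,s)$, and $\int\gamma_p\,d\mu$ is continuous in $(p,\tau,s)$.

As $g(R)\le\int|y|^{-1}\mu(dy)$, condition \eqref{C} forces this integral to be infinite. In particular $\mu$ charges every neighbourhood of zero. Now $\gamma_p(y)$ is nondecreasing in $p$, and strictly increasing for $y$ near zero. So $\int\gamma_p\,d\mu$ is strictly increasing in $p$. Also $\lim_{p\to\pm\infty}\pm\gamma_p(y)\ge1/(2|y|)$, so $\int\gamma_p\,d\mu\to\pm\infty$ by monotone convergence. Therefore \eqref{drift} has a unique root $p(\tau,s)$, which is continuous. We take $\gamma=\gamma_{p(\tau,s)}$.

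\emph{Step 2: compactness.} Note that $\xi_n\to\infty$. By \eqref{C}, for large $R$ we have $\Phi(tR)/\Phi(R)\le Ct$ if $t\le1$, and $\Phi(tR)/\Phi(R)\ge ct$ if $t\ge1$. By \eqref{scale} and the first bound, the probability measures $\min\{1,z^{-2}\}\mu_{\xi_n}$ are tight. It suffices to argue along subsequences. So we assume that they converge weakly to $\min\{1,z^{-2}\}\hat\mu$, and that $b_{\xi_n}\to\hat b$. The second bound gives $\int\min\{t^2,z^{-2}\}\,d\hat\mu\ge ct$ for $t\ge1$. By dominated convergence, this is possible only if
\begin{equation}\label{iv}
\int_{[-1,1]}|z|^{-1}\,\hat\mu(dz)=\infty.
\end{equation}

\emph{Step 3: rescaling.} Write $z=\xi_ny$ and $p=u\xi_n$. Denote by $D_n(z)$ and $\rho_{n,u}(z)$ the functions $D$ and $\rho_p$ at $(\tau_n,s_n)$. Equation \eqref{drift} becomes
$$
d_n(u):=\int\frac{z\rho_{n,u}-\chi}{z^2}\,d\mu_{\xi_n}-b_{\xi_n}=x_n.
$$
At its root $u=u_n$,
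\begin{equation}\label{cost}
\frac{A^\gamma w(\tau_n,s_n)}{\Phi(\xi_n)}=-x_n+\int\frac{\rho_{n,u}^2e^{D_n}-2\rho_{n,u}+1-\chi}{z^2}\,d\mu_{\xi_n}-b_{\xi_n}.
\end{equation}
By convexity and \eqref{flat}, $D_n(z)=z+e_n(z)z^2$, where $e_n\ge0$ and $e_n\to0$ locally uniformly. Let $u$ range over a compact subset of $(0,\infty)$. Since $D_n\ge z$, the functions $(1+|z|)\rho_{n,u}$ and $\rho_{n,u}^2e^{D_n}$ are uniformly bounded. On a fixed neighbourhood of zero, $\rho_{n,u}=(1+uz)e^{-D_n}$, and there both integrands above are smooth functions of $(z,u,e_n(z))$. So both integrands are bounded in modulus by $C\min\{1,z^{-2}\}$. They converge, locally uniformly in $(z,u)$, to the same expressions with $z$ in place of $D_n$ and $\hat\rho_u=(1+uz)^+e^{-z}$ in place of $\rho_{n,u}$. Hence both integrals converge, locally uniformly in $u>0$. In particular
$$
d_n(u)\to\hat d(u):=\int\frac{z\hat\rho_u-\chi}{z^2}\,d\hat\mu-\hat b .
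$$

\emph{Step 4: the limit.} The function $\hat d$ is continuous. By \eqref{iv}, as in Step 1, it is strictly increasing and tends to $+\infty$. Since $ze^{-z}\le\chi(z)$, we have $\hat d(0+)\le\bar b$. So if $x>\bar b$, there is a unique $u>0$ with $\hat d(u)=x$. The monotonicity of $d_n$ gives $u_n\to u$, and then \eqref{cost} has a finite limit. This proves (1).

Under Assumption \ref{RV}, Lemma \ref{rv} gives $\hat\mu=\mu_*$ and $\hat b=\int(z-\chi)z^{-2}d\mu_*$. Thus $\hat d$ is the function $d$ in \eqref{foc}, and the root $u$ exists for every $x>0$. We have $\hat\rho_u^2e^z-\hat\rho_u=uz\hat\rho_u$. Hence the limit of \eqref{cost} is
$$
-x+\int\frac{\hat\rho_u^2e^z-2\hat\rho_u+1-z}{z^2}\,d\mu_*=-x+2u\,d(u)-K_*(u,1)=H(x).\qedhere
$$
\end{proof}

\section{}

\subsection*{Proof of Proposition \ref{upper}}

Reflection does not change $T^\circ$. In {\bf case B} we have $I\ge0$, so no reflection is needed below, and $J\to-\infty$ also gives $\SR(T)=\infty$.

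\emph{Part (1).} Fix $T>0$. If \eqref{C} fails, one of the following three situations occurs.

(a) \emph{$M$ is bounded.} Then $\sigma=0$. If $L$ has infinite variation, we reflect if necessary so that $I(R_n)\ge0$ along some sequence $R_n\to\infty$. If $L$ has finite variation, we reflect so that it has upward jumps, and we note that $I(R)\ge-R\int|y|\,\nu(dy)$ for all $R$. In both cases the ramps on $[0,T]$ satisfy $J(\xi;s')\le R_n(C-s')$ for all $s'$, along a sequence $R_n\to\infty$.

The law of $S_T$ is infinitely divisible. Its L\'evy measure is the image of $du\,\nu(dy)$ on $[0,T]\times\bR$ under $(u,y)\mapsto e^{-u}y$. An infinitely divisible law is bounded above only if its L\'evy process has finite variation and no upward jumps \cite[Theorem 24.7]{Sato}. Hence $\bP(S_T\in B)>0$ for some bounded interval $B\subset(C+1,\infty)$. Proposition \ref{affine}(2) gives $\cM_{2T}=\emptyset$.

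In {\bf case B} we have in addition $I(R)/R\to\bar m$. If $\bar m=\infty$, the ramps give $J\le R(C+|s|)-I(R)\to-\infty$. If $\bar m<\infty$, then $g(R)\to0$ by dominated convergence. The factor $\vartheta$ in Lemma \ref{ramp} then tends to zero, and $J\le-R(s+\bar m+o(1))\to-\infty$.

(b) \emph{$M$ is unbounded, and $g(R_n)/M(R_n)\to0$ along some $R_n\to\infty$.} After passing to a subsequence and reflecting, $I(R_n)\ge0$. Choose $R_n'\le R_n$ with $g(R_n')=M(R_n)$. Then $R_n'\to\infty$. Follow the ramp to $R_n$ on $[0,T/2]$, jump down to $R_n'$, and stay there until $T$. The jump multiplies the cost by $R_n'/R_n$. By Lemmas \ref{Kb} and \ref{ramp},
$$
J\le R_n'M(R_n)\bigl(o(1)-c_0T/2\bigr)+|s|R_n'\to-\infty.
$$

(c) \emph{$M$ is unbounded, $M=O(g)$, and $|I(R_n)|/\Phi(R_n)\to\infty$ along some $R_n\to\infty$.} We may again assume $I(R_n)\ge0$. The ramps on $[0,T]$ give $J\le C\Phi(R_n)-I(R_n)+|s|R_n\to-\infty$.

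Since $T$ was arbitrary, part (1) follows.

\emph{Part (2).} Choose $R_n\to\infty$ with $g(R_n)=M(R_n)$. As before, we may assume $I(R_n)\ge0$. For $T>1$, follow the ramp to $R_n$ on $[0,1]$ and then stay at $R_n$. This gives
$$
J\le\bigl(8C_0-c_0(T-1)\bigr)\Phi(R_n)+|s|R_n .
$$
Since $R_n=o(\Phi(R_n))$, the bound tends to $-\infty$ if $T>C_*:=1+8C_0/c_0$.

\emph{Part (3).} Let $\kappa(\xi)=\log\bE[e^{-\xi L_1}]$ for $\xi\ge0$. Then $\kappa(0)=\kappa'(0)=0$, and $\kappa''(\xi)=\int e^{-\xi y}\mu(dy)$ is positive and nonincreasing. Expanding the square in \eqref{K} gives
\begin{equation}\label{Kone}
K(p,\xi)=\kappa(\xi)-2p\kappa'(\xi)+p^2\kappa''(\xi).
\end{equation}
Put $q(\xi)=\int_0^\xi\sqrt{\kappa''(u)}\,du$ and $n(\xi)=\xi\sqrt{\kappa''(\xi)}$. The monotonicity of $\kappa''$ yields
$$
n\le q\le\kappa'/\sqrt{\kappa''},\qquad\xi\kappa'-\kappa=\int_0^\xi u\kappa''(u)\,du\ge n^2/2.
$$
Along a profile, $\dot q=\dot\xi\sqrt{\kappa''}$. Whenever $\dot q\ge q$, we therefore have
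\begin{align*}
K&=\frac{\dot q^2}4+\dot q\Bigl(\frac n2-\frac{\kappa'}{\sqrt{\kappa''}}\Bigr)+\frac{n^2}4-(\xi\kappa'-\kappa)\le\frac{\dot q^2}4+\dot q\Bigl(\frac n2-q\Bigr)-\frac{n^2}4\\
&=\frac{\dot q^2-2q\dot q-q^2}4-\frac{(q-n)(2\dot q-q-n)}4\le\frac{\dot q^2-2q\dot q-q^2}4 .
\end{align*}
Let $T>\pi/4$. Choose the profile with $q=q_0\sin\tau$ on $[0,\pi/4]$ and $\dot q=q$ afterwards, where $q_0$ is such that $\xi(T)=R$. The last expression integrates to zero over $[0,\pi/4]$, and equals $-q^2/2$ afterwards. Thus $J\le-c\,q(R)^2+|s|R$, with $c$ depending only on $T$.

Finally, $q(R)^2\ge R^2\kappa''(R)\ge R^2U(1/R)/e$. The function $RU(1/R)$ is unbounded as $R\to\infty$, since otherwise $g$ would be bounded. Hence $\inf J=-\infty$. \qed

\subsection*{Proof of Theorem \ref{exact}}

\emph{Upper bounds.} Let $T>t(\alpha,\beta)$. Choose $\tau_0>0$ and $x_1\in(d(0+),0)$ with
$$
\tau_0+\frac1\alpha\int_{x_1}^\infty\frac{dx}{H(x)}<T.
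$$
For $x_0>0$, solve $\dot x=-\alpha H(x)$ with $x(\tau_0)=x_0$. The solution reaches $x_1$ at a time $T_1<T$. On $[\tau_0,T_1]$ put $\zeta=H(x)^{-1/\alpha}$ and $u=d^{-1}(x)$. Then $\dot\zeta=H'(x)\zeta=(2u-1)\zeta$, that is $(\zeta+\dot\zeta)/2=u\zeta>0$. By homogeneity,
$$
K_*(u\zeta,\zeta)=\frac{K_*(u,1)}{H(x)}=\frac{xH'(x)-H(x)}{H(x)}=\frac{d}{d\tau}\,\frac{x}{\alpha H(x)} .
$$
So the integral of $K_*(u\zeta,\zeta)$ over $[\tau_0,T_1]$ is at most $x_1/(\alpha H(x_1))<0$.

Consider the profile on $[0,T_1]$ which is the ramp to $R\zeta(\tau_0)$ on $[0,\tau_0]$ and equals $R\zeta$ afterwards. By \eqref{C} and Lemma \ref{ramp}, for large $R$ the ramp costs at most $C\Phi(R\zeta(\tau_0))$, with $C$ independent of $x_0$. Since $R=o(\Phi(R))$, Lemma \ref{rv} gives
$$
\limsup_{R\to\infty}\frac{J}{\Phi(R)}\le\frac{C}{H(x_0)}+\frac{x_1}{\alpha H(x_1)} .
$$
This is negative for large $x_0$. By Proposition \ref{affine}, $T^\circ\le t(\alpha,\beta)$, and $T^*\le t(\alpha,1)$ in {\bf case B}. Reflection gives $T^\circ\le t(\alpha,1-\beta)$.

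\emph{Lower bounds.} Let $T<t(\alpha,\beta)$. For small $\eps>0$ and large $x(0)$, the solution of $\dot x=-(1+\eps)\alpha H(x)$ stays positive on $[0,T]$. Put $a(\tau)=(c_Vx(\tau))^{-1/\alpha}$, and let $w$ be any function as in Lemma \ref{positive} with this $a$. For $s>0$ we have $\xi=aV'(as)$ and $w_\tau=(\dot a/a)s\xi$. The function $g$ is regularly varying with index $\alpha-1$. So, as $s\to\infty$ and uniformly in $\tau$,
$$
\frac{s}{g(\xi)}\to\frac1{c_Va^\alpha}=x(\tau),\qquad\frac{w_\tau}{\Phi(\xi)}\to\frac{\dot a}a\,x=(1+\eps)H(x(\tau)).
$$
By Lemma \ref{positive}(2), $A^\gamma w/\Phi(\xi)\to H(x(\tau))$ uniformly in $\tau$. As $H$ is bounded away from zero, $A^\gamma w\le w_\tau$ for all large $s$. It remains to choose $w$ and the kernel for $s<0$.

Suppose that also $T<t(\alpha,1-\beta)$. Let $\tilde a$ be the analogue of $a$ for the reflected price, and take
$$
w(\tau,s)=V(a(\tau)s)+V(-\tilde a(\tau)s).
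$$
The argument above applies on both half-lines, with positive kernels. Theorem \ref{ver} gives $\cM_T\ne\emptyset$, which proves the formula for $T^\circ$.

Now consider {\bf case B}. If $\nu=0$, then $\alpha=2$ and $T^*\ge T^\circ=t(2,1)$. If $\nu\ne0$, take
$$
w(\tau,s)=V(a(\tau)s)+\frac1{\mu(\bR)}\int_0^{(-s)^+}u\,\iota(u)\,du,
$$
with $\iota$ as in the proof of Lemma \ref{V}. This function is nonnegative and convex in $s$. For $s<0$ we use the reflected version of Lemma \ref{signed}, which applies because $L$ has upward jumps. It gives $A^\gamma w\le0=w_\tau$ for all sufficiently negative $s$. By Theorem \ref{ver}, $\SR(T)<\infty$. Hence $T^*=t(\alpha,1)$.

\emph{The closed form.} Multiplying $K_*$ by a constant $c>0$ replaces $H(x)$ by $cH(x/c)$, and leaves $t(\alpha,\beta)$ unchanged. For $\beta=1$ or $\alpha=2$ we may therefore use \eqref{Kone} with $\kappa(\xi)=\xi^\alpha$. Then $K_*(u,1)=1-2\alpha u+\alpha(\alpha-1)u^2$, and
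$$
H(x)=\frac{(x+\alpha)^2}{\alpha(\alpha-1)}-x-1=\frac{x^2+\alpha(3-\alpha)x+\alpha}{\alpha(\alpha-1)},\qquad x\ge0 .
$$
Since $4\alpha-\alpha^2(3-\alpha)^2=(\alpha-1)^2\alpha(4-\alpha)$, integration gives
$$
t(\alpha,1)=\frac2{\sqrt{\alpha(4-\alpha)}}\arctan\frac{(\alpha-1)\sqrt{\alpha(4-\alpha)}}{\alpha(3-\alpha)} .
$$
Write $\alpha=4\sin^2(\omega/2)$ with $\omega\in(\pi/3,\pi/2]$. The square root equals $2\sin\omega$, and the argument of the arctangent equals $-\cot(3\omega/2)=\tan\frac{3\omega-\pi}2$. This is \eqref{closed}. For $\alpha=2$ its value is $\pi/4$. \qed

\end{document}
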